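# Equilibrium Sampling on a Fixed Time Grid: Lower Bounds and Near-Optimality of Explicit Euler

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep equilibrium samplers determine all their velocity evaluations at once by solving a nonlinear system. DEFlow motivates this design with a finite-step lower bound for explicit Euler. We show that, up to a logarithm, the same worst-case obstruction applies to equilibrium samplers themselves.

Consider any sampler that evaluates the exact flow-matching field once at each of $T$ uniform times, couples the values through an arbitrary $C^1$ system, and outputs a function of a nondegenerate solution. Suppose the system has at most $B$ such solutions on nearly Gaussian targets. Then some many-mode Gaussian mixture in $\mathbb R^d$ forces a Wasserstein error of at least $c\sqrt d\,B^{-1/d}/(T\log T)$, even if the solver is free and knows the target. DEFlow has $B=1$.

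In fixed dimension, explicit Euler has truncated $W_1$ error $O(\log^2T/T)$ on targets with bounded fourth moment. In that metric it is therefore minimax optimal among these samplers, up to logarithms. We also prove a lower bound for systems that choose their own evaluation times below a cutoff.

## 1 Introduction

A flow policy produces an action by integrating a velocity field for a few steps, and the step size limits its precision. Ageev et al. (2026) quantify this for explicit Euler. On the exact field of a two-mode Gaussian mixture with mode width $\sigma$, they prove

$$\Delta t\ge2\sqrt2\,\sigma\quad\Longrightarrow\quad W_2\ge\sigma/(2\sqrt2).\tag{1}$$

Their method, DEFlow, uses implicit Euler instead and solves for the whole trajectory as one equilibrium. One could go further by changing the quadrature weights, coupling early steps to later ones, adding hidden variables, or decoding the result nonlinearly. We ask how much any such design can gain in the worst case.

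Existing lower bounds do not settle this. Bounds like (1) concern one integrator. Query lower bounds follow an algorithm as it learns one answer after another. An equilibrium has no such order: each evaluation point can depend on every answer, including its own, and the solver may search the entire field to find it.

We use a change of variables on the space of targets. Given an equilibrium for a target with narrow modes, we construct a nearly Gaussian target with the same velocities and velocity Jacobians at the evaluation points. The new target depends on the equilibrium, which depends on the old target. Matching the Jacobians makes this feedback nilpotent, so it contributes nothing to the determinant of the change of variables. As a result, the sampler locates the modes little better than a blind guess.

The paper makes three contributions:

- **A lower bound for general equilibrium samplers.** It allows any $C^1$ coupling, any readout, and any choice among boundedly many nondegenerate roots. It covers fixed grids and freely chosen times below a cutoff.
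- **A nearly matching bound for explicit Euler.** This holds on the uniform grid, in fixed dimension and truncated $W_1$, under a fourth-moment assumption.
- **A change-of-variables lemma for implicit computations.** It turns pointwise indistinguishability of fields into a bound on output distributions.

## 2 Background and Related Work

### 2.1 Exact Flow-Matching Fields

Let $X\sim\mu$ and $G\sim\mathcal N(0,I_d)$ be independent, and put $I_t=(1-t)G+tX$. The exact field (Lipman et al., 2023) is

$$v_\mu(x,t)=\frac{D_\mu(x,t)-x}{1-t},\qquad D_\mu(x,t)=\mathbb E[X\mid I_t=x],\qquad 0\le t<1.$$

At $t=1$ it equals $x$ and carries no information about $\mu$. As in the analysis behind (1), the state is fixed and actions are unsquashed. We measure error by

$$\overline W(\mu,\nu)=\inf_{\text{couplings}}\mathbb E\min\{|X-X'|/\sqrt d,\,1\}.$$

Since $W_2\ge W_1\ge\sqrt d\,\overline W$, our lower bounds also apply to $W_1$ and $W_2$.

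### 2.2 Finite-Step Bounds

Jiao et al. (2025) bound the convergence orders of specific solvers and analyze a forward-value scheme. Xun and Price (2026) prove an $\widetilde\Omega(\sqrt d)$ bound for adaptive algorithms with approximate scores. Further work treats score accuracy (arXiv:2612.31494) and parallel rounds (Kou and Wang, 2026). In these query models, each evaluation point is determined by earlier answers. Our bound drops that restriction, uses the exact field, and holds already for $d=1$.

For upper bounds, Beyler and Bach (2025) control Wasserstein error through Lipschitz propagation, and Brosse and Dalalyan (2026) bound the local error for arbitrary targets. We combine their local bound with a displacement estimate and a density-ratio argument in the style of Li et al. (2024). A related one-step total variation bound, due to Aghapour and Bayraktar, is discussed in arXiv:2612.37978.

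### 2.3 Implicit Models and Root Counting

Equilibrium networks were introduced by Bai et al. (2019) and applied to diffusion trajectories by Pokle et al. (2022). We know of no earlier distributional lower bound for general samplers of this kind.

Several of our tools have classical antecedents. Averaging over indistinguishable inputs is standard in information-based complexity (Traub et al., 1988), as are high-frequency perturbations in deconvolution (Fan, 1991). The Kac–Rice formula expresses expected root counts through values and Jacobians (Azaïs and Wschebor, 2009), and Lemma 3 is a comparison principle in that spirit. Nilpotent Jacobians play a similar role for anticipating shifts of Wiener space (Üstünel and Zakai, 2000).

## 3 The Equilibrium Sampling Problem

**The model.** An *equilibrium sampler* has a random Euclidean seed $z$ and an unknown $Z\in\mathbb R^{d_Z}$ of any dimension. It is specified by:

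- evaluation points $(x_i(Z;z),t_i(Z;z))\in\mathbb R^d\times[0,1)$, for $i=1,\dots,N$;
- a residual $F(Z,U;z)\in\mathbb R^{d_Z}$;
- a readout $H(Z,U;z)\in\mathbb R^d$.

These maps and the law of $z$ do not depend on $\mu$. All maps are Borel. For each fixed $z$, the evaluation points and $F$ are $C^1$. An *equilibrium* is a solution of

$$F(Z,U_\mu(Z);z)=0,\qquad U_\mu(Z)=\big(v_\mu(x_i,t_i)\big)_{i\le N},\tag{2}$$

and its output is $H(Z,U_\mu(Z);z)$. It is *regular* if the Jacobian $A$ of the left side of (2) with respect to $Z$ is invertible. This is the condition required for implicit differentiation.

A *solver* returns a regular equilibrium for almost every seed, measurably in the seed. It may use full knowledge of $\mu$ and unlimited computation.

**The number of equilibria.** Some restriction is necessary. If the roots form a fine lattice, a solver that knows $\mu$ can round a true sample to the nearest root. Call a target *nearly Gaussian* if it is a product of $d$ densities, each between $0.99$ and $1.01$ times the standard normal density. For some $B\ge1$, we assume:

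> **(R)** For every nearly Gaussian target, the expected number of regular equilibria is at most $B$.

No bound is imposed on other targets. Explicit $C^1$ schemes satisfy (R) with $B=1$. So does DEFlow's integrator for $T\ge2$ (Appendix A.4).

**The lower bound.** Put $\tau(t)=(1-t)^2/(t^2+(1-t)^2)$.

**Theorem 1.** *There are absolute constants $c_0,M_0>0$ with the following property. Let an equilibrium sampler satisfy (R) and one of these conditions.*

*(a) **Fixed grid.** The times $t_i$ are constants, and each value is used at most $q$ times. Let $\tau_1<\dots<\tau_K$ be the distinct values of $\tau(t_i)$, let $\tau_0=0$, and set*

$$\Lambda=\sum_{k=1}^K\frac1{\tau_k-\tau_{k-1}},\qquad \rho=\frac{c_0}{\sqrt{q\Lambda\log(3q\Lambda)}}.$$

*(b) **Free times.** The times may depend on $Z$ and $z$, but never exceed $1-\Delta t$, where $0<\Delta t\le1$. Set*

$$\rho=\frac{c_0\,\Delta t}{\sqrt{N\log(2N/\Delta t)}}.$$

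*Then for every $\sigma\in(0,\frac12]$ and $\delta>0$ there are a translated cubic lattice $\Gamma$ and a mixture $\mu$ of the Gaussians $\mathcal N(a,\sigma^2I_d)$, $a\in\Gamma$, with $\mathbb E|X|^4\le M_0d^2$, such that*

$$\mathbb P_z\big[\text{some regular equilibrium has output within }\delta\sqrt d\text{ of }\Gamma\big]\le B(\delta/\rho)^d.\tag{3}$$

*For every $\sigma\le\rho B^{-1/d}/8$, there is such a mixture on which the output law $\widehat\mu$ of every solver satisfies*

$$\overline W(\widehat\mu,\mu)\ge\rho B^{-1/d}/8.\tag{4}$$

Inequality (3) is a statement about precision docking. If $\sigma\le\delta/10$, a true sample lands within $\delta\sqrt d$ of a center with probability at least $0.99$. The sampler rarely does so once $\delta\ll\rho B^{-1/d}$. Allowing $2^{O(d)}$ equilibria changes this scale only by a constant.

**The uniform grid.** For the times $0,\Delta t,\dots,1-\Delta t$, with $\Delta t=1/T$ and $T\ge2$, we have $\Lambda\le8T^2(1+\log T)$ (Appendix A.4). Hence (4) gives

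$$\overline W(\widehat\mu,\mu)\ge\frac{c\,B^{-1/d}}{T\sqrt{q\log T\,\log(qT)}}.\tag{5}$$

The largest error certified by (1) is $\Delta t/8$. For $q=1$, (5) recovers that order for the whole class of samplers, up to one logarithm. It also persists as $\sigma\to0$.

The hard fields are not stiff on the grid. They satisfy $\|\Delta t\,\partial_xv_\mu\|\le0.55$ there, below the threshold $0.9$ of DEFlow's Jacobian penalty.

**Explicit Euler nearly attains the bound.**

**Theorem 2.** *If $\mathbb E|X|^4\le M$ and $T\ge2$, then $T$ uniform explicit Euler steps on $v_\mu$, started from $\mathcal N(0,I_d)$, produce a law $\widehat\mu$ with*

$$\overline W(\widehat\mu,\mu)\le C_{d,M}\,\frac{\log^2T}{T}.$$

Fix $d$, $q$ and $B$, and consider equilibrium samplers on the uniform grid that satisfy (R). Their minimax $\overline W$ error over targets with $\mathbb E|X|^4\le M_0d^2$ is of order $1/T$, up to logarithms. Explicit Euler is within a factor $O(\log^3T)$ of the best of them.

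Section 4 proves Theorem 1 from a matching construction given in Appendices A.1–A.3. Appendix A.5 proves Theorem 2.

## 4 Method

### 4.1 Change of Variables at an Equilibrium

Let $\mathsf C_\mu(E;z)$ count the regular equilibria whose output lies in a Borel set $E$. Regular equilibria are isolated. By the Lusin–Novikov theorem, this count is Borel in $z$ and in the target parameters used below.

Fix $z$. Let $(\mu_c)_{c\in\Theta}$ and $(\nu_c)_{c\in\widetilde\Theta}$ be families indexed by open subsets of the same Euclidean space. Assume that $U(Z,c)=U_{\mu_c}(Z)$ and $\widetilde U(Z,c)=U_{\nu_c}(Z)$ are $C^1$.

Call a map $S(Z,c)$ *piecewise $C^1$* if the $Z$-space has a finite Borel partition such that, for each part $\mathcal Z$, the restriction of $S$ to $\mathcal Z\times\Theta$ has a $C^1$ extension to a neighborhood.

**Lemma 3.** *Let $S:\mathbb R^{d_Z}\times\Theta\to\widetilde\Theta$ be piecewise $C^1$. Suppose that each $S(Z,\cdot)$ is injective, that $|\det\partial_cS|\ge\kappa>0$, and that for all $Z,c$,*

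$$\widetilde U(Z,S(Z,c))=U(Z,c),\qquad(\partial_Z\widetilde U)(Z,S(Z,c))=\partial_ZU(Z,c).\tag{6}$$

*Then for every Borel set $E$,*

$$\kappa\int_\Theta\mathsf C_{\mu_c}(E;z)\,dc\le\int_{\widetilde\Theta}\mathsf C_{\nu_c}(E;z)\,dc.$$

*Proof.* By (6), a regular equilibrium $Z$ for $\mu_c$ is also one for $\nu_{S(Z,c)}$, with the same output.

Consider all pairs $(Z,c)$ in which $Z$ is a regular equilibrium for $\mu_c$ with output in $E$. By the implicit function theorem, they split into countably many disjoint Borel pieces $\{(Z_j(c),c):c\in\Theta_j\}$. Each $Z_j$ is a local $C^1$ solution branch, and each piece can be taken to lie over one part of the partition. Implicit differentiation gives

$$Z_j'=-A^{-1}\,\partial_UF\,\partial_cU.\tag{7}$$

Put $\Psi_j(c)=S(Z_j(c),c)$, using the $C^1$ extension of $S$. Differentiating the first identity in (6) at fixed $Z$ gives

$$\partial_c\widetilde U\,\partial_cS=\partial_cU.\tag{8}$$

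The $C^1$ functions $\widetilde U(Z_j(c),\Psi_j(c))$ and $U(Z_j(c),c)$ agree on $\Theta_j$, so their derivatives agree almost everywhere on it. After cancelling terms by (6) and (8), this says

$$\partial_c\widetilde U\,\partial_ZS\,Z_j'=0.\tag{9}$$

Let $\mathcal E=(\partial_cS)^{-1}\partial_ZS\,Z_j'$. Equations (7)–(9) imply $Z_j'\mathcal E=0$, and hence $\mathcal E^2=0$. Thus, almost everywhere on $\Theta_j$,

$$\det\Psi_j'=\det(\partial_cS)\det(I+\mathcal E)=\det\partial_cS.$$

The area formula now gives

$$\kappa\sum_j|\Theta_j|\le\int_{\widetilde\Theta}\#\{(j,c):c\in\Theta_j,\ \Psi_j(c)=\tilde c\}\,d\tilde c.$$

Each pair counted on the right yields a regular equilibrium $Z_j(c)$ for $\nu_{\tilde c}$ with output in $E$. If two pairs yield the same $Z$, injectivity of $S(Z,\cdot)$ forces the same $c$. Disjointness of the pieces then forces the same $j$. So the integrand is at most $\mathsf C_{\nu_{\tilde c}}(E;z)$. ∎

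The lemma needs no bound on $A^{-1}$, so the equilibrium may be arbitrarily sensitive to the target.

### 4.2 Lattice Targets and Their Nearly Gaussian Counterparts

We first work in one dimension. Let $\gamma_\theta$ be the $\mathcal N(0,\theta)$ density, and put $\sigma_0^2=\sigma^2/(1-\sigma^2)$. For a periodic positive measure $u$, let $\mu[u]$ have density proportional to $\gamma_1\cdot(u*\gamma_{\sigma_0^2})$. Completing the square gives

$$D_{\mu[u]}(x,t)=y+\tau(t)\,\partial_y\log(u*\gamma_\theta)(y),\qquad y=\frac{tx}{t^2+(1-t)^2},\quad\theta=\tau(t)+\sigma_0^2.\tag{10}$$

Thus $v$ and $\partial_xv$ at $(x,t)$ are determined by the derivatives of $u*\gamma_\theta$ at $y$ of orders $0,1,2$. By the heat equation, adding order $3$ also determines $\partial_tv$.

Fix integers $n\ge1$ and $\omega_0\ge4$. A *mask family* is a linear map $c\mapsto\psi_c$ from a normed space $\mathbb R^p$ to the real trigonometric polynomials with frequencies in $n^{-1}\mathbb Z\cap[0,\omega_0)$. We require $|\psi_c|\le10^{-3}$ whenever $\|c\|<2$. For a shift $\varphi$, define

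$$u_{c,\varphi}=(1+\psi_c)\,\frac\pi{\omega_0}\sum_{j\in\mathbb Z}\delta_{a_j},\qquad a_j=\varphi+\frac{j\pi}{\omega_0},$$

$$\mu_{c,\varphi}=\mu[u_{c,\varphi}],\qquad \nu_c=\mu[1+\psi_c].$$

The target $\nu_c$ is nearly Gaussian and does not depend on $\varphi$. The target $\mu_{c,\varphi}$ is the mixture

$$\mu_{c,\varphi}\propto\sum_j(1+\psi_c(a_j))\,e^{-(1-\sigma^2)a_j^2/2}\,\mathcal N\big((1-\sigma^2)a_j,\sigma^2\big).\tag{11}$$

Its weights are within a constant factor of Gaussian weights on a lattice of spacing at most one. Its fourth moment is therefore at most an absolute constant $M_0$.

By Poisson summation, the Fourier series of $u_{c,\varphi}$ consists of nonoverlapping copies of that of $1+\psi_c$. The copies are shifted by multiples of $2\omega_0$ and multiplied by phases. Hence

$$u_{c,\varphi}=1+\psi_c+\operatorname{Re}\sum_{\omega\in\Omega_0}h_\omega(c)e^{i\omega a},\qquad\Omega_0=n^{-1}\mathbb Z\cap[\omega_0,\infty),\tag{12}$$

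where each $h_\omega$ is real-affine in $c$ and $|h_\omega|\le3$. The next proposition says that a small change of mask reproduces the effect of this last sum exactly at all evaluation points.

**Proposition 4.** *In either case of Theorem 1, for a suitable absolute constant $c_0$, there is a mask family with $\omega_0\le1/(4\rho)$ and the following property. For every $\varphi$ and every permitted list of evaluation points, there is an affine map $S$ such that, for $\|c\|<1$:*

1. *$\|S(c)-c\|\le1/(4p)$.*
2. *The fields of $\mu_{c,\varphi}$ and $\nu_{S(c)}$ have equal values and $x$-derivatives at those points. In case (b), their $t$-derivatives also agree.*

*The map $S$ depends on the evaluation points in a piecewise $C^1$ way.*

### 4.3 Averaging over Lattice Positions

*Proof of Theorem 1.* Take products over the $d$ coordinates, with a separate mask and shift in each. The field of a product target acts coordinatewise, and $\mathbb E|X|^4\le M_0d^2$. Put $\eta=1/(4p)$. Let $\Theta$ be the product of the $d$ open unit balls, and let $\widetilde\Theta=(1+\eta)\Theta$.

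Fix $z$ and $\varphi$. Applying Proposition 4 in each coordinate gives a map $S(Z,c)$ into $\widetilde\Theta$ that satisfies (6). In each coordinate, $S-\mathrm{id}$ is affine and bounded by $\eta$ on the unit ball, so its linear part has norm at most $\eta$. Therefore $S(Z,\cdot)$ is injective and $|\det\partial_cS|\ge(1-\eta)^{pd}$.

Let $c$ and $\tilde c$ be uniform on $\Theta$ and $\widetilde\Theta$. Since $((1+\eta)/(1-\eta))^p\le2$, Lemma 3 gives

$$\mathbb E_{c,z}\,\mathsf C_{\mu_{c,\varphi}}(E;z)\le2^d\,\mathsf M(E),\qquad\mathsf M(E):=\mathbb E_{\tilde c,z}\,\mathsf C_{\nu_{\tilde c}}(E;z).\tag{13}$$

The measure $\mathsf M$ does not depend on $\varphi$. By (R), its total mass is at most $B$.

By (11), the centers form a lattice $\Gamma_\varphi$ of spacing $\ell=(1-\sigma^2)\pi/\omega_0\ge3\pi/(4\omega_0)$. Let $E_\varphi$ be its closed $\delta\sqrt d$-neighborhood, and draw $\varphi$ uniformly from $[0,\pi/\omega_0)^d$. A ball of radius $\delta\sqrt d$ has volume at most $(\sqrt{2\pi e}\,\delta)^d$. Each fixed point therefore lies in $E_\varphi$ with probability at most $(\sqrt{2\pi e}\,\delta/\ell)^d$. By (13) and Fubini's theorem,

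$$\mathbb E_{\varphi,c,z}\,\mathsf C_{\mu_{c,\varphi}}(E_\varphi;z)\le B\big(2\sqrt{2\pi e}\,\delta/\ell\big)^d\le B(4\omega_0\delta)^d\le B(\delta/\rho)^d.$$

Choose $(c,\varphi)$ for which the expectation over $z$ is at most this bound. Markov's inequality gives (3).

For (4), take $\delta=\rho B^{-1/d}/2$ and $f(x)=\min\{\operatorname{dist}(x,\Gamma)/\sqrt d,\delta\}$. This function is $1$-Lipschitz for the metric defining $\overline W$. By (3), $\int f\,d\widehat\mu\ge\delta/2$, whereas $\int f\,d\mu\le\sigma\le\delta/4$. ∎

## 5 Limitations

**The field and the targets.** Like (1), our results concern the exact interpolation field. A field trained for a particular discrete sampler need not resemble it, so there is no conflict with DEFlow's experiments. The hard mixtures have countably many components, and Theorem 1 makes no claim about the two-mode family. The constants are not optimized for values such as $T=4$.

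**Remaining gaps.** Theorem 2 is restricted to fixed dimension and the metric $\overline W$, and a factor $\log^3T$ separates the two bounds. We do not show that the dependence on $q$, or the bound in case (b), is sharp. Grids refined near $t=1$ have larger $\Lambda$ and are not subject to (5).

## 6 Conclusion

On a uniform grid and the exact field, a worst-case error of order $\Delta t$, up to logarithms, is shared by all equilibrium samplers with boundedly many evaluations per time and boundedly many regular roots near the Gaussian. In fixed dimension and truncated $W_1$, explicit Euler already attains this order up to logarithms. A polynomial improvement requires a change outside this class, such as a different grid, more evaluations, a field adapted to the sampler, or a smaller family of targets.

## A Additional Derivations

### A.1 Two elementary estimates

**Division with roots on the unit circle.** Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients of a Laurent polynomial. Let $Q(\zeta)=\prod_{i=1}^r(\zeta-\zeta_i)$ with $|\zeta_i|=1$, allowing repeated roots. For every integer $l$,

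$$\zeta^l=\mathrm{rem}+Q\cdot\mathrm{quo},\qquad\|\mathrm{rem}\|_1\le(2|l|+1)^r,\quad\|\mathrm{quo}\|_1\le|l|^r.\tag{14}$$

Here $\mathrm{rem}$ is a polynomial of degree less than $r$, $\mathrm{quo}$ is a Laurent polynomial, and $0^0=1$.

The case $r=0$ is trivial. For $r\ge1$, write $\zeta^l=\zeta_1^l+(\zeta-\zeta_1)P$. The geometric sum $P$ has $|l|$ monomials, with unimodular coefficients and exponents of absolute value at most $|l|$. Divide each by $Q/(\zeta-\zeta_1)$ and use induction, noting that $1+2|l|(2|l|+1)^{r-1}\le(2|l|+1)^r$.

The remainder is unique because $Q(0)\ne0$. The recursion shows that its coefficients are Laurent polynomials in the $\zeta_i$, whose first derivatives on the unit circle grow at most polynomially in $|l|$.

**A tail sum.** For $L\ge r\ge1$, group the frequencies into the intervals $[j\omega_0,(j+1)\omega_0)$. This gives

$$\sum_{\omega\in\Omega_0}(5n\omega)^re^{-L\omega^2/\omega_0^2}\le n\omega_0(10n\omega_0)^r\sum_{j\ge1}j^re^{-Lj^2}\le(10n\omega_0)^{r+1}e^{-L},\tag{15}$$

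where we used $j^re^{-Lj^2}\le e^{-L}e^{-2L(j-1)}$.

### A.2 One frequency band per grid time hides the lattice

We prove Proposition 4 in case (a). Each time receives a band of frequencies that dominates all other bands at that time. The matching equations are then diagonally dominant, wherever the evaluation points lie.

**Frequencies.** Put $n=3q$, $Y=n\Lambda\ge3$, $L=12n\log Y$ and $g_k=\tau_k-\tau_{k-1}$. Since $\sum g_k\le1$, Cauchy–Schwarz gives $K^2\le\Lambda$. For $0\le k\le K$, define

$$\chi_k=2\Big(L\sum_{i>k}g_i^{-1}\Big)^{1/2},\qquad\omega_k=\lceil\chi_k\rceil+2(K-k)+1.$$

Then

$$4\le\omega_0\le3\sqrt{L\Lambda}\le11\sqrt{Y\log Y}\le7Y,$$

so $\omega_0\le1/(4\rho)$ for small $c_0$.

For $k\ge1$, put $m=2(K-k)+3$. We have $\omega_{k-1}\ge\chi_{k-1}+m$ and $\omega_k+1\le\chi_k+m$. Hence $\omega_{k-1}^2-(\omega_k+1)^2\ge\chi_{k-1}^2-\chi_k^2=4L/g_k$. Let $b_k^2$ be the average of $\omega_{k-1}^2$ and $(\omega_k+1)^2$. Then

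$$\omega_{k-1}^2-b_k^2=b_k^2-(\omega_k+1)^2\ge2L/g_k.\tag{16}$$

Define the bands $\Omega_k=\{\omega_k+j/n:0\le j<n\}$ for $1\le k\le K$, and let $\Omega$ be their union. They are disjoint and lie below $\omega_0$.

**Amplitudes.** Put $\theta_0=0$ and $\theta_k=\tau_k+\sigma_0^2$ for $k\ge1$, so that $\hat g_k:=\theta_k-\theta_{k-1}\ge g_k$. For $0\le j,k\le K$ and $\omega\in\Omega_k$, set

$$R_k=\exp\Big(-\tfrac12\sum_{i\le k}\hat g_ib_i^2\Big),\qquad\alpha_\omega=R_ke^{\theta_k\omega^2/2},\qquad\lambda_{j,\omega}=\frac{\alpha_\omega e^{-\theta_j\omega^2/2}}{R_j}.$$

Thus $\lambda_{k,\omega}=1$, and $\alpha_\omega=1$ on $\Omega_0$. For $j\ne k$,

$$-2\log\lambda_{j,\omega}=\begin{cases}\sum_{i=k+1}^j\hat g_i(\omega^2-b_i^2),&j>k,\\[2pt]\sum_{i=j+1}^k\hat g_i(b_i^2-\omega^2),&j<k.\end{cases}$$

All summands are nonnegative. Keep the one with $i=k+1$ in the first case and the one with $i=k$ in the second. By (16),

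$$\lambda_{j,\omega}\le e^{-L}\quad(\omega\notin\Omega_j),\qquad\quad\lambda_{j,\omega}\le e^{-L\omega^2/\omega_0^2}\quad(\omega\in\Omega_0,\ j\ge1).\tag{17}$$

The second bound also uses that $1-b_1^2/\omega^2$ increases with $\omega$.

For $c\in\mathbb C^\Omega$ with the maximum norm, define

$$\psi_c(a)=\operatorname{Re}\sum_{\omega\in\Omega}c_\omega\alpha_\omega e^{i\omega a}.$$

The real dimension is $p=2nK\le2Y$. Taking $j=0$ in (17) gives $\alpha_\omega\le e^{-L}$ on $\Omega$. So $|\psi_c|\le2Ye^{-L}<10^{-3}$ for $\|c\|<2$, and this is a mask family.

**Matching.** Fix $k\ge1$. Let $y_1,\dots,y_q$ be the points in (10) at which the $k$th time is evaluated, repeating some if necessary. Apply (14) with

$$\zeta=e^{iy/n},\qquad Q=\prod_{j=1}^q(\zeta-e^{iy_j/n})^3,\qquad l=n(\omega-\omega_k),$$

and multiply by $e^{i\omega_ky}$. The remainder becomes a trigonometric polynomial with frequencies in $\Omega_k$ that agrees with $e^{i\omega y}$ to second order at every $y_j$.

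Let $\Pi_{k,\omega}\in\mathbb C^{\Omega_k}$ be its coefficient vector. Its norm is at most $(5n\max\{\omega,\omega_0\})^n$. For $\omega\in\Omega_k$, it is the corresponding unit vector. Define, block by block,

$$(\mathcal Lc)_k=\sum_{\omega\in\Omega}\lambda_{k,\omega}c_\omega\Pi_{k,\omega},\qquad r(c)_k=\sum_{\omega\in\Omega_0}\lambda_{k,\omega}h_\omega(c)\Pi_{k,\omega}.$$

Put $\varepsilon=(10n\omega_0)^{n+1}e^{-L}$. Since $10n\omega_0\le70Y^2\le Y^6$, we have $\varepsilon\le Y^{-12}$. By (15), (17) and $|\Omega|\le n\omega_0$,

$$\|\mathcal L-I\|\le\varepsilon,\qquad\|r(c)\|\le3\varepsilon.$$

Set $S(c)=c+\mathcal L^{-1}r(c)$. This map is real-affine, and $\|S(c)-c\|\le4\varepsilon\le1/(4p)$.

By (12) and the identity $\mathcal LS(c)=\mathcal Lc+r(c)$, both $u_{c,\varphi}*\gamma_{\theta_k}$ and $(1+\psi_{S(c)})*\gamma_{\theta_k}$ agree to second order at each $y_j$ with

$$1+R_k\operatorname{Re}\sum_{\omega\in\Omega_k}(\mathcal LS(c))_\omega e^{i\omega y}.$$

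Equation (10) gives the required equality of fields and $x$-derivatives. The series for $r$ converges uniformly together with its first derivatives, so $S$ is $C^1$ in the evaluation points. ∎

### A.3 Low frequencies hide the lattice at freely chosen times

We prove Proposition 4 in case (b). For a large absolute constant $C$, set

$$n=4N,\qquad p=2n+1,\qquad\alpha=\frac1{2000p},\qquad\omega_0=\Big\lceil\frac C{\Delta t}\sqrt{n\log(n/\Delta t)}\Big\rceil.$$

Again $\omega_0\le1/(4\rho)$ for small $c_0$. Let $\psi_c$ be $\alpha$ times the combination of $1$, $\cos(ja/n)$ and $\sin(ja/n)$, $1\le j\le n$, with coefficient vector $c$. With the Euclidean norm, this is a mask family.

We work on the circle $\mathbb R/2\pi n\mathbb Z$. Through (10), the evaluations give pairs $(y_i,\theta_i)$ with $\theta_i\ge\Delta t^2$. Keep one representative of each group of coincident pairs. Let $J(u)$ list the derivatives of orders $0,\dots,3$ of $u*\gamma_{\theta_i}$ at $y_i$ for these representatives.

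For a real vector $w\ne0$,

$$w\cdot J(u)=\int(u*\gamma_{\Delta t^2/2})\,f,$$

where $f$ is a combination of derivatives of periodized Gaussians with centers $y_i$ and variances $\theta_i-\Delta t^2/2$. The function $f$ is real analytic. It is also nonzero. Otherwise, dividing its Fourier coefficients by those of the narrowest Gaussian present would equate a nonzero combination of point masses and their derivatives with a smooth function.

**Sign changes.** We follow the heat-flow argument of Kalai et al. (2010). Convolution with a Gaussian does not increase the number of sign changes on a circle (Pólya, 1933). Adding an atom to a signed measure creates at most two.

A combination of $n$ periodized Gaussians is obtained by running the heat flow and inserting $n$ atoms, in order of decreasing variance. It therefore has at most $2n$ sign changes. Replacing derivatives by finite differences expresses $f$ as a pointwise limit of such combinations. So $f$ has $2n'\le2n$ sign changes.

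**Fourier coefficients.** The next estimate is of the type proved by Goodman and Robertson (1951). Put $\zeta=e^{ia/n}$ and $\hat f(\omega)=\int e^{i\omega a}f(a)\,da$. Let $Q$ be monic with simple roots at the sign changes of $f$. A unimodular multiple $P$ of $\zeta^{-n'}Q$ is real and satisfies $Pf\ge0$ and $\|P\|_1\le4^{n}$.

For $\omega\in n^{-1}\mathbb Z$ with $\omega\ge1$, apply (14) with $l=n\omega+n'\le2n\omega$. Multiply by $\zeta^{-n'}f$ and integrate. The quotient term is at most $\|\mathrm{quo}\|_1\int Pf$ in absolute value. Both $P$ and $\zeta^{-n'}\mathrm{rem}$ have frequencies in $[-1,1]$. Hence

$$|\hat f(\omega)|\le2(5n\omega)^{2n}\max_{|\omega'|\le1}|\hat f(\omega')|,\tag{18}$$

with the maximum taken over $n^{-1}\mathbb Z$. This maximum is positive, since $f\ne0$.

**Matching.** Put $\mathcal Lc=J(\psi_c)$ and $r(c)=J(u_{c,\varphi}-1-\psi_c)$. Then

$$\|\mathcal L^\top w\|\ge\alpha e^{-1/4}\max_{|\omega'|\le1}|\hat f(\omega')|>0,$$

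so $\mathcal L$ is onto. Combining (12), (18) and (15), with $L=\Delta t^2\omega_0^2/4$, gives

$$|w\cdot r(c)|\le\varepsilon\|\mathcal L^\top w\|,\qquad\varepsilon=8\alpha^{-1}(10n\omega_0)^{2n+1}e^{-L}.$$

Here $10n\omega_0\le20C(n/\Delta t)^3$ and $e^{-L}\le(n/\Delta t)^{-C^2n/4}$. Thus $\varepsilon\le1/(4p)$ when $C$ is large.

Set $w=(\mathcal L\mathcal L^\top)^{-1}r(c)$ and $S(c)=c+\mathcal L^\top w$. The map $S$ is affine, and

$$\|S(c)-c\|^2=w\cdot r(c)\le\varepsilon\|S(c)-c\|.$$

Moreover $J(1+\psi_{S(c)})=J(u_{c,\varphi})$, so (10) gives the required equality of fields and derivatives.

There are finitely many coincidence patterns. For each, the formula for $S$ is $C^1$ on the open set where the representatives are distinct. Hence $S$ is piecewise $C^1$. ∎

### A.4 DEFlow satisfies the assumptions

**The grid constant.** Write $e(t)=t^2+(1-t)^2\in[\frac12,1]$. Then

$$|\tau'(t)|=2t(1-t)/e(t)^2\ge\min\{t,1-t\}.$$

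Across the $j$th grid interval from the nearer endpoint of $[0,1]$, the function $\tau$ therefore changes by at least $j\Delta t^2/4$. Summing reciprocals gives $\Lambda\le8T^2(1+\log T)$.

**Uniqueness.** DEFlow's equations are

$$a_k=z+\Delta t\sum_{j=1}^kv_\mu(a_j,j\Delta t),\qquad k=1,\dots,T.$$

They have the form (2) with $q=1$, once $v_\mu(x,1)=x$ is absorbed into $F$ and an unused evaluation at $t=0$ is added.

For a nearly Gaussian target, the posterior density of each coordinate is between $0.98$ and $1.021$ times that of $\mathcal N(y,\tau)$. The same bounds hold for the ratio $\varrho$ of its variance to $\tau$. Differentiating the posterior mean gives, in each coordinate,

$$\partial_xv=\frac{2t-1}{e(t)}+\frac{t\,(\varrho-1)}{e(t)(1-t)}.$$

The first term has absolute value at most one. So $|\Delta t\,\partial_xv|\le\Delta t+0.05\le0.55$ for $t\le1-\Delta t$ and $T\ge2$. The bound also holds at $t=1$.

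Each implicit step is therefore a contractive fixed-point equation, and the equilibrium is unique and regular. By Proposition 4, the same derivative bound holds at the grid times for the hard targets. DEFlow thus has a unique regular equilibrium on those targets too.

### A.5 Explicit Euler is first order up to logarithms

We prove Theorem 2. Constants $C$ depend only on $d$ and $M$. Since $\overline W\le1$, we may assume $T\ge4$.

In this subsection $t_k=k\Delta t$, and $\pi_k$ is the law of $I_{t_k}$. Let $E_k$ be the $k$th Euler map and $\tilde\pi_{k+1}=(E_k)_\#\pi_k$. Put $\Phi_k=E_{T-1}\circ\dots\circ E_k$, with $\Phi_T=\mathrm{id}$.

**One step.** Let $t=t_k$, $t'=t_{k+1}<1$ and $j=T-k-1$. Condition on $I_t=x$. Write $D$ and $\Sigma$ for the posterior mean and covariance of $X$. Put $\xi=(x-tX)/(1-t)$, with posterior mean $\bar\xi$, and $\beta=t/(1-t)$. Primes refer to the next time.

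The Euler step is $x'=t'D+(1-t')\bar\xi$. Hence

$$\xi=\bar\xi+\beta(D-X),\qquad\xi':=\frac{x'-t'X}{1-t'}=\bar\xi+\beta'(D-X).$$

Define $V(x,t)=-\log\int e^{-|\xi|^2/2}\,d\mu$, so that $\pi_k$ has density $(2\pi(1-t)^2)^{-d/2}e^{-V}$. Apply Jensen's inequality to the identities $e^V=\mathbb E[e^{|\xi|^2/2}\mid x]$ and $e^{V-V'}=\mathbb E[e^{(|\xi|^2-|\xi'|^2)/2}\mid x]$. This gives

$$V\ge\tfrac12\big(|\bar\xi|^2+\beta^2\operatorname{tr}\Sigma\big),\qquad V'-V\le\tfrac12(\beta'^2-\beta^2)\operatorname{tr}\Sigma.\tag{19}$$

**Local total variation error.** Put $\eta=\beta'-\beta$. The Jacobian of $E_k$ is $\frac{1-t'}{1-t}(I+\beta\eta\Sigma)$. It is uniformly positive definite, so $E_k$ is a diffeomorphism. By (19) and $\log(1+u)\ge u-u^2/2$ for $u\ge0$,

$$\log\frac{\tilde\pi_{k+1}(x')}{\pi_{k+1}(x')}=V'-V-\log\det(I+\beta\eta\Sigma)\le\frac{\eta^2}2\big(\operatorname{tr}\Sigma+\beta^2(\operatorname{tr}\Sigma)^2\big).$$

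The expectation of the right side under $\pi_k$ bounds the total variation distance.

For $t<\frac12$, use $\eta\le8\Delta t$, $\beta\le1$ and $\operatorname{tr}\Sigma\le\mathbb E[|X|^2\mid x]$. For $t\ge\frac12$, use $\eta/\beta\le2/j$ and $\beta^2\operatorname{tr}\Sigma\le\mathbb E[|G|^2\mid x]$. We obtain

$$\mathrm{TV}(\tilde\pi_{k+1},\pi_{k+1})\le\begin{cases}C\Delta t^2,&t<\frac12,\\ C/j^2,&t\ge\frac12.\end{cases}\tag{20}$$

**Local transport error.** From now on let $t\ge\frac12$. Put $s=1/\beta$ and $y=x/t$. The step sends $y=D+s\bar\xi$ to $y'=D+s'\bar\xi$.

Brosse and Dalalyan (2026, Section 3) prove the following for every $\mu$ with finite second moment and all $s>s'>0$. This map sends $\mu*\mathcal N(0,s^2I)$ to a law whose $W_2$ distance from $\mu*\mathcal N(0,s'^2I)$ is at most

$$4\sqrt d\,(d+3)\big[s-s'-s'\log(s/s')\big].$$

The bracket is at most $(s-s')^2/(2s')$. Since $s-s'\le4\Delta t$ and $s'\ge j\Delta t$, every $1$-Lipschitz $f$ satisfies

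$$\Big|\int f(x/t')\,d(\tilde\pi_{k+1}-\pi_{k+1})\Big|\le C\Delta t/j.\tag{21}$$

**Displacement during the remaining steps.** Eliminating $\operatorname{tr}\Sigma$ from (19) gives

$$s'^2V'\le s^2V-\tfrac12(s^2-s'^2)|\bar\xi|^2.\tag{22}$$

By the first inequality in (19), this also holds for the last step if its left side is read as zero. Along any Euler trajectory starting at $(x,t_k)$, we therefore have

$$\sum_{i\ge k}(s_i^2-s_{i+1}^2)|\bar\xi_i|^2\le2s_k^2V(x,t_k).$$

Also $(s_i-s_{i+1})/s_i\le2/(T-i)$. By Cauchy–Schwarz,

$$|\Phi_k(x)-x/t_k|\le\sum_{i\ge k}(s_i-s_{i+1})|\bar\xi_i|\le2s_k\sqrt{V(x,t_k)(1+\log T)}.\tag{23}$$

Put $V_*=(2d+4)\log T$. At every grid time below one, the density formula and the moment bound give

$$\pi_k(V>V_*)\le\mathbb P(|I_{t_k}|>T)+CT^{2d}e^{-V_*}\le CT^{-4}.$$

For $t'<1$ we have $s/s'\le3$, so (22) gives $V'\le9V$. Thus $V(\cdot,t')\le9V_*$ outside a set of mass $CT^{-4}$ under both $\pi_{k+1}$ and $\tilde\pi_{k+1}$. Where this holds, (23) and $s'\le2j\Delta t$ give

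$$|\Phi_{k+1}(x)-x/t'|\le Cj\Delta t\log T.\tag{24}$$

**Summation.** Let $f$ be $1$-Lipschitz for the metric defining $\overline W$. Telescoping gives

$$\int f\,d(\widehat\mu-\mu)=\sum_{k=0}^{T-1}\int f\circ\Phi_{k+1}\,d(\tilde\pi_{k+1}-\pi_{k+1}).$$

We bound the terms in three groups.

- For $t_k<\frac12$, each term is at most $C\Delta t^2$ by (20).
- For $t_k\ge\frac12$ and $k\le T-2$, write $f(\Phi_{k+1}(x))$ as $f(x/t')$ plus a remainder. By (20), (21) and (24), the term is at most $C\Delta t\log T/j+CT^{-4}$.
- For $k=T-1$, the Euler map is the posterior mean. The term is at most $\mathbb E|D-X|\le s_{T-1}\sqrt d\le C\Delta t$.

The sum is at most $C\Delta t\log^2T$. Kantorovich–Rubinstein duality completes the proof. ∎
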